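\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ASGD}{\texttt{Analog\;SGD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Does Analog SGD Optimize Anything?\\ A Sharp Threshold Between Implicit Objectives and Arbitrary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resistive elements respond differently to positive and negative pulses, which biases stochastic gradient descent (SGD) on analog in-memory hardware. The accepted explanation is that \ASGD{} minimizes the loss plus an implicit penalty. This paper asks whether \ASGD{} minimizes anything at all. With additive gradient noise it does, and we give the exact penalty. When the noise comes from sampling data, the answer depends on an \emph{asymmetry number} $\nu$, which sums the squared asymmetry over all elements. For convex sample losses with a strongly convex mean, the attractor of the mean dynamics has Hausdorff dimension at most $\nu$, and an implicit objective exists if $\nu<2$. Conversely, for every smooth, monotone, saturating response and every condition number, the attractor of any smooth inward-pointing flow on an $m$-dimensional ball is the global attractor of a least-squares problem with $\nu$ arbitrarily close to $m$. For linear responses with range $[-\tau,\tau]$ and identity Hessian, an implicit objective is therefore guaranteed exactly up to $\|W^*\|_2=\sqrt2\,\tau$. Beyond this radius there are problems on which the iterates almost surely approach a limit cycle from every initialization, although the learning rate vanishes and each element is almost symmetric at the optimum.
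\end{abstract}

\section{Introduction}

Much of the energy spent on training a large model goes into moving weights between memory and processor. Analog in-memory computing avoids this traffic by storing each weight as the conductance of a resistive element and updating it in place \cite{gokmen2016}. The price is that the hardware applies a distorted version of each update.

\textbf{Asymmetric update.} An element in state $w$ multiplies a requested increase by $q_+(w)$ and a requested decrease by $q_-(w)$. These are its \emph{response functions}. Put $F=(q_-+q_+)/2$, $G=(q_--q_+)/2$ and $R=G/F$, all acting element-wise on vectors. For the problem
\begin{equation}
W^*:=\operatorname*{arg\,min}_{W\in\R^D} f(W),\qquad f(W):=\E_\xi[f(W;\xi)],
\end{equation}
Wu, Xiao, Gokmen, Fagbohungbe and Chen \cite{wu2025} model SGD on such hardware by
\begin{equation}\label{eq:asgd}
\ASGD\qquad W_{k+1}=W_k-\alpha_k\nabla f(W_k;\xi_k)\odot F(W_k)-\alpha_k|\nabla f(W_k;\xi_k)|\odot G(W_k).
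\end{equation}

\textbf{Implicit penalty.} The last term pulls each weight toward the \emph{symmetric point} $w^\diamond$, where $G$ vanishes. Theorem 1 of \cite{wu2025} expresses this pull by saying that \ASGD{} implicitly optimizes
\begin{equation}\label{eq:fsigma}
f_\Sigma(W):=f(W)+\sum_{d=1}^D\Sigma_d\int_{w^\diamond}^{w_d}R(w)\,dw,\qquad \Sigma:=\E_\xi|\nabla f(W^*;\xi)|,
\end{equation}
where $w_d$ is the $d$-th coordinate of $W$. The precise statement, there and in the extended version \cite{wu2026}, is local. If $W^*$ is close to the symmetric point, then one particular point is both nearly critical for $f_\Sigma$ and nearly stationary for \eqref{eq:asgd}. It does not say that any function decreases during training.

\subsection{Main results}

We start from the question that this leaves open.
\begin{center}
\textbf{Q1)} \emph{Is there any function that \ASGD{} minimizes?}
\end{center}
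For additive noise there is, and \eqref{eq:fsigma} is its first-order expansion. For sampled data, the size of the noise in one coordinate depends on the other coordinates. This couples the elements in a way that need not come from a potential, which leads to a second question.
\begin{center}
\textbf{Q2)} \emph{How complicated can the long-run behavior be, and what controls it?}
\end{center}
Table \ref{tab:regimes} gives the answer in the simplest setting: linear responses $q_\pm(w)=1\mp w/\tau$, and least squares with $f(W)=\frac12\|W-W^*\|^2+\text{const}$. Throughout, $\|\cdot\|$ is the Euclidean norm. In a large array, the thresholds are thus crossed by weights of order $\tau/\sqrt D$, far from saturation.

\begin{table}[h]
\centering
\begin{tabular}{cll}
\toprule
Threshold for $\|W^*\|$ & At or below it, for every problem & Above it, for some problem\\
\midrule
$\tau$ & one globally attracting equilibrium & any finite number of stable equilibria\\
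$\sqrt2\,\tau$ & an implicit objective exists & the iterates cycle almost surely\\
$\sqrt m\,\tau$ & the attractor has dimension $<m$ & any prescribed flow on an $m$-ball\\
\bottomrule
\end{tabular}
\caption{Linear responses and least squares with identity Hessian; see Corollary \ref{cor:threshold}.}
\label{tab:regimes}
\end{table}

\textbf{Our contributions.}
\begin{enumerate}
\item[\bf C1)] As a warm-up, we find the exact global penalty for additive noise. It is an integrated expectile of the noise (Theorem \ref{thm:additive}).
\item[\bf C2)] For convex sample losses, we bound the dimension of the attractor by an asymmetry number $\nu$. This gives an implicit objective when $\nu<2$ (Theorem \ref{thm:dimension}).
\item[\bf C3)] Our main result is a matching universality theorem. Any smooth inward-pointing flow on an $m$-ball is realized exactly, and attracts globally, on a least-squares problem with $\nu$ arbitrarily close to $m$. This holds for every response in our class and every condition number (Theorem \ref{thm:universal}).
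\item[\bf C4)] In the setting of Table \ref{tab:regimes}, we show that the dimension bound decays as $1/B$ with the batch size $B$ (Theorem \ref{thm:batch}).
\end{enumerate}

\subsection{Prior art}

\textbf{Analog training.} The view of asymmetry as an extra cost term goes back to Gokmen and Haensch \cite{gokmen2020}; see also \cite{onen2022}. The asymptotic error of \ASGD{} is bounded from above and below in \cite{wu2024}. The strongest implicit-penalty statement that we know is the local theorem of \cite{wu2025,wu2026}, and the penalty picture guides the design of later algorithms \cite{xiao2026}. We know of no earlier result on the global attractor of \ASGD{}, and of no example in which it lacks an implicit objective. Chaudhari and Soatto \cite{chaudhari} describe circulation in a diffusion model of digital SGD at a fixed learning rate. The cycles found here belong to the mean dynamics, so they survive a vanishing learning rate.

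\textbf{Dynamical systems.} We use the limit-set theorem of Bena\"im \cite{benaim}, the non-convergence theorem of Pemantle \cite{pemantle}, and the dimension estimate of Douady and Oesterl\'e \cite{douady}. The principle that area contraction excludes recurrence is due to Smith \cite{smith} and to Li and Muldowney \cite{li}, and Conley \cite{conley} relates recurrence to Lyapunov functions. Lemma \ref{lem:lyapunov} is a variant of these facts, proved by a winding argument in the style of \cite{schwartzman}, and we claim no novelty for it. Theorem \ref{thm:universal} is in the spirit of Smale's theorem on competing species \cite{smale}. Its proof uses the Radon representation of functions by ridges, as in \cite{ongie}.

\section{Mean Dynamics of Analog SGD}

This section fixes the model and says what it means to optimize something.

\begin{definition}[Response function class]\label{def:response}
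The functions $q_\pm$ are $C^1$ on $[-\tau,\tau]$ and $C^\infty$ on $(-\tau,\tau)$, and they satisfy
\begin{itemize}
\item \textbf{(Monotonicity)} $q_+'<0<q_-'$ on $(-\tau,\tau)$;
\item \textbf{(Saturation)} $q_+(\tau)=q_-(-\tau)=0$.
\end{itemize}
\end{definition}

The class contains the linear and exponential responses of \cite{wu2025}, and its power responses with exponent at least one. In it, $F>0$ and $R$ increases from $-1$ to $1$, with $R'>0$ on $(-\tau,\tau)$. Hence $w^\diamond$ is unique. Definition \ref{def:response} and the next assumption are in force throughout.

\begin{assumption}[Samples and learning rate]\label{as:basic}
The $\xi_k$ are i.i.d. On a neighborhood of $\cQ:=[-\tau,\tau]^D$, each $f(\cdot\,;\xi)$ is $C^2$, with gradient and Hessian bounded uniformly in $\xi$. Moreover $W_0\in\cQ$ and $\alpha_k=\alpha_0(k+1)^{-\upsilon}$, where $\upsilon\in(\frac12,1]$ and $\alpha_0>0$ satisfies $\alpha_0\sup\|\nabla f(W;\xi)\|_\infty\max|q_\pm'|\le1$.
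\end{assumption}

Since $q_\pm(w)\le(\tau\mp w)\max|q_\pm'|$, the iterates stay in $\cQ$.

\textbf{Mean field and attractor.} The expected increment in \eqref{eq:asgd} is $\alpha_kX(W_k)$, where
\begin{equation}\label{eq:field}
X(W):=-F(W)\odot\nabla f(W)-G(W)\odot S(W),\qquad S(W):=\E_\xi|\nabla f(W;\xi)|.
\end{equation}
Extend $q_\pm$ to $C^1$ functions on $\R$ and cut $X$ off smoothly outside a neighborhood of $\cQ$. Then $X$ is Lipschitz and generates a flow $\varphi_t$. Saturation gives $\varphi_t(\cQ)\subset\cQ$ for $t\ge0$. The \emph{attractor}
\[
\cA:=\bigcap_{t\ge0}\varphi_t(\cQ)
\]
is compact, connected and invariant. It attracts $\cQ$ uniformly, and it is the union of the complete orbits in $\cQ$. Almost surely it contains every limit point of $(W_k)$, by Lemma \ref{lem:cited}(a).

\begin{definition}[Implicit objective]
An implicit objective is a continuous $\Phi:\cQ\to\R$ such that $\Phi(\varphi_t(W))<\Phi(W)$ whenever $t>0$ and $X(W)\neq0$.
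\end{definition}

This is a deliberately weak requirement, since $\Phi$ need not be related to $f$. A non-constant periodic orbit rules out every implicit objective.

\textbf{Least squares.} By a \emph{least-squares problem} we mean $f(W;\xi)=\frac12(\ip xW-y)^2$, where $\xi=(x,y)$ is bounded, $\E[xx^\top]\succ0$, and the law of $y$ given $x$ has no atoms. Then $S_d>0$ everywhere. The problem is \emph{whitened} if $\E[xx^\top]=I$.

\section{When an Implicit Objective Exists}

\subsection{Exact penalty under additive noise}

Suppose $\nabla f(W;\xi)=\nabla f(W)+\xi$ with $\E\xi=0$. For $r\in(-1,1)$, let $e_d(r)$ be the unique solution of $e=r\,\E|\xi_d-e|$. This is the expectile of $\xi_d$ at level $(1+r)/2$ \cite{newey}.

\begin{theorem}[Exact implicit penalty]\label{thm:additive}
Under additive noise, and without any convexity, an implicit objective is
\[
\Phi(W):=f(W)+\sum_{d=1}^D\int_{w^\diamond}^{w_d}e_d(R(w))\,dw .
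\]
Moreover, $|e_d(r)-\Sigma_dr|\le\Sigma_dr^2/(1-|r|)$, where $\Sigma_d=\E|\xi_d|$.
\end{theorem}

The proof is in Appendix \ref{app:additive}. The second statement shows that \eqref{eq:fsigma} is $\Phi$ to first order in the asymmetry.

\subsection{Dimension of the attractor under sampling noise}

We now let the noise depend on $W$. Write $g_d:=\partial_df(W;\xi)$.

\begin{assumption}[Convexity]\label{as:convex}
Each $f(\cdot\,;\xi)$ is convex, and $\mu I\preceq\nabla^2f\preceq LI$ on $\cQ$ with $\mu>0$.
\end{assumption}

\begin{assumption}[No atoms]\label{as:atoms}
For each $d$ and each $W$ in a neighborhood of $\cQ$, almost surely $g_d\ne0$ or $\nabla g_d=0$.
\end{assumption}

Least-squares problems satisfy both assumptions, with $\mu$ and $L$ the extreme eigenvalues of $\E[xx^\top]$. Define the \emph{asymmetry number}
\begin{equation}\label{eq:nu}
\nu:=\frac L\mu\,\max_{W\in\cA}\ \frac{1}{\min_dF(w_d)}\left\|\frac{G(W)}{\sqrt{F(W)}}\right\|^2 .
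\end{equation}
The ratio $G/\sqrt F$ also governs the asymptotic error in \cite{wu2025}, but through its $\ell_\infty$ norm. In \eqref{eq:nu} the contributions of all elements add up.

\begin{theorem}[Dimension bound]\label{thm:dimension}
Under Assumptions \ref{as:convex} and \ref{as:atoms}:
\begin{enumerate}
\item[(a)] the Hausdorff dimension of the attractor satisfies $\dim_H\cA\le\nu$;
\item[(b)] if $\nu<2$, then an implicit objective exists and $X(W_k)\to0$ almost surely;
\item[(c)] if $\nu<1$, then $\cA$ is one point and $W_k$ converges to it almost surely.
\end{enumerate}
\end{theorem}

One can bound $\nu$ without knowing $\cA$.

\begin{proposition}[Location of the attractor]\label{prop:location}
(a) For linear responses and under Assumption \ref{as:convex}, $\nu\le L\|\nabla f(0)\|^2/(\mu^3\tau^2)$.

(b) Consider a least-squares problem with $\nabla f(W)=W-W^*$ on $\cA$, for example a whitened one. For every $W\in\cA$, the coordinate $w_d$ lies strictly between $w^\diamond$ and $w_d^*$, or equals both if they coincide.
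\end{proposition}

Both results are proved in Appendix \ref{app:dimension}.

\section{Arbitrary Dynamics Above the Threshold}

This section shows that Theorem \ref{thm:dimension} is sharp, and that the dimensions it allows can carry any dynamics. Let $\mathbb B$ be the closed unit ball of $\R^m$. Call a vector field $V$ \emph{admissible} if it is $C^\infty$ near $\mathbb B$ and $\ip{V(v)}v<0$ whenever $\|v\|=1$. Its attractor $\cA_V$ is the union of its complete orbits in $\mathbb B$.

\begin{theorem}[Universality]\label{thm:universal}
Fix response functions, a weight $w^*\in(w^\diamond,\tau)$, a number $\kappa\ge1$ and an admissible field $V$ on $\R^m$. Put $\rho:=R(w^*)$. Let $n$ be an even integer with
\begin{equation}\label{eq:condition}
\kappa\rho^2(n-1)>1,
\end{equation}
and let $D=mn+2$. For every sufficiently small $\sigma>0$, there are a least-squares problem on $\R^D$, with $W^*=w^*\one$, $\mu=1$ and $L=\kappa$, and a smooth embedding $\iota:\mathbb B\to\cQ$ such that:
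\begin{enumerate}
\item[(a)] $X(\iota(v))=\sigma\,\mathrm D\iota(v)V(v)$ for all $v\in\mathbb B$, and $\cA=\iota(\cA_V)$;
\item[(b)] $\|\iota(v)-\iota(v')\|\ge\sigma\sqrt n\,\|v-v'\|$, both $\|\iota(v)-W^*\|$ and $|y-\ip x{W^*}|$ are $O(\sigma)$, and $\nu=\kappa\rho^2D+O(\sigma)$;
\item[(c)] if $v_0\in\mathbb B$ is a zero of $V$ and $\mathrm DV(v_0)$ has an eigenvalue with positive real part, then $\mathbb P(W_k\to\iota(v_0))=0$ for every $W_0\in\cQ$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:universal}. Up to an additive constant, the loss $f$ does not depend on $V$. Digital SGD therefore has the same linear mean dynamics on all these problems.

\textbf{Sharpness.} Given $\epsilon>0$, take $n$ large and choose $w^*$ with $\kappa\rho^2D=m+\epsilon$. Then \eqref{eq:condition} holds. The field $V(v)=(\frac14-\|v\|^2)v$ has an $m$-dimensional ball as its attractor. Thus Theorem \ref{thm:dimension}(a) is sharp at every integer, for every response and every condition number. For $m=3$ one may also take the Lorenz system, which points inward on a large ellipsoid. If $\kappa\rho^2>1$, then $n=2$ is allowed, and six weights suffice for a limit cycle.

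\textbf{Idea of the construction.} Group the weights into blocks of size $n$. Adding a random zero-sum sign pattern to the features of a block leaves the residual unchanged when the weights in that block are equal. It does increase the number of pulses that they receive. Condition \eqref{eq:condition} says that the Hessian has room for enough of these patterns to make the asymmetric drift cancel the restoring gradient. Each block then has one nearly neutral direction, and we write $V$ onto these directions through the label noise of a small fraction of the samples. One obstacle remains: $S_d$ is convex, so $V$ can only be written together with a large convex function. The two extra weights track that function and subtract it.

For $r>0$, let $\mathcal P(r)$ be the class of whitened least-squares problems, in all dimensions, with $\|W^*\|\le r\tau$.

\begin{corollary}[Sharp thresholds]\label{cor:threshold}
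Let $q_\pm(w)=1\mp w/\tau$.
\begin{enumerate}
\item[(a)] If $r\le\sqrt m$, then $\dim_H\cA<m$ for every problem in $\mathcal P(r)$. If $r>\sqrt m$, then every admissible field on $\R^m$ is realized as in Theorem \ref{thm:universal} by a problem in $\mathcal P(r)$.
\item[(b)] Every problem in $\mathcal P(r)$ has an implicit objective if and only if $r\le\sqrt2$. If $r>\sqrt2$, some problem in $\mathcal P(r)$ has a non-constant periodic orbit which, for every $W_0\in\cQ$, is almost surely the set of limit points of $(W_k)$.
\end{enumerate}
In these examples $\|W^*\|_\infty/\tau$ can be made arbitrarily small.
\end{corollary}

The proof is in Appendix \ref{app:corollary}. By Theorem \ref{thm:universal}(b), the diameter of the cycle has the same order in $\sigma$ as its distance from $W^*$. There is no conflict with the local theorem of \cite{wu2025,wu2026}, which concerns the limit $\|W^*-w^\diamond\one\|\to0$. The corollary shows that closeness in each coordinate cannot replace closeness in the Euclidean norm.

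\section{Extension: Mini-batches}

Suppose that the gradients of $B$ independent samples are averaged before any pulse is fired. Averaging weakens the coupling between elements.

\begin{theorem}[Effect of the batch size]\label{thm:batch}
Consider linear responses and a whitened least-squares problem with $\|W^*\|_\infty<\tau$. Suppose $\operatorname{Var}(x_d\ip xe)\le C_x$ for all $d$ and all unit vectors $e$. With batch size $B$, the conclusions of Theorem \ref{thm:dimension} hold with $\nu$ replaced by
\[
\nu_B:=\frac{C_x\|W^*\|^2}{B\,(\tau-\|W^*\|_\infty)^2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:batch}. Features that are independent random signs have $C_x=1$. For them, away from saturation, a batch size of order $\|W^*\|^2/\tau^2$ guarantees convergence to a single point. That point is in general still biased.

\section{Conclusions and Limitations}

Under additive noise, \ASGD{} descends an explicit penalized loss. Under sampling noise it need not descend anything, even on a perfectly conditioned quadratic. In the worst case, the number of dimensions available for arbitrary dynamics is the squared asymmetry summed over the array, multiplied by the condition number.

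Our examples use designed data with small label noise. We do not claim that typical data produce cycles, and we report no simulations. The analysis assumes monotone responses and vanishing learning rates, and it ignores pulse granularity. Assumption \ref{as:atoms} generally fails for a finite data set unless continuous noise is added to the residual. Finally, the objective in Theorem \ref{thm:dimension}(b) is only shown to be continuous. For $1\le\nu<2$ we prove convergence to the set of equilibria, not to one of them.

\appendix

\section{Useful Lemmas and Proofs}

\subsection{Lemma \ref{lem:cited}: Results from the literature}

An \emph{$(\epsilon,T)$-chain} is a sequence $y_0,\dots,y_j$, with $j\ge1$, such that $\|\varphi_{t_i}(y_i)-y_{i+1}\|<\epsilon$ for some times $t_i\ge T$. A compact invariant set is \emph{internally chain transitive} if any two of its points, equal or not, are joined by $(\epsilon,T)$-chains inside the set for all $\epsilon,T>0$. Write \eqref{eq:asgd} as $W_{k+1}=W_k+\alpha_k(X(W_k)+\mathcal N_k)$. The $\mathcal N_k$ are bounded martingale differences.

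\begin{lemma}\label{lem:cited}
(a) \cite[Propositions 4.1 and 4.2, Theorem 5.7]{benaim} For a bounded recursion of this form, with Lipschitz $X$ and the learning rates of Assumption \ref{as:basic}, the set of limit points is almost surely nonempty, compact, connected, invariant and internally chain transitive.

(b) \cite[Theorem 1]{pemantle} Suppose in addition that $X$ is smooth near a zero $p$ and that $\mathrm DX(p)$ has an eigenvalue with positive real part. Suppose that $\E[\ip{\mathcal N_k}e^+\mid W_0,\dots,W_k]\ge c>0$ for all unit vectors $e$ whenever $W_k$ is in some fixed neighborhood of $p$. Then $\mathbb P(W_k\to p)=0$.

(c) \cite{douady,smith} Let $\mathcal K$ be a compact invariant set of a $C^1$ vector field on an open subset of $\R^D$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of the symmetric part of its Jacobian $J$. Let $\delta=j+s$, with an integer $0\le j<D$ and $s\in(0,1]$. If $\lambda_1+\dots+\lambda_j+s\lambda_{j+1}<0$ on $\mathcal K$, then $\dim_H\mathcal K\le\delta$.
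\end{lemma}

The sum in (c) equals $\tr(PJ)$ for a symmetric matrix $P$ with $0\preceq P\preceq I$ and $\tr P=\delta$. It therefore suffices to show $\tr(PJ)<0$ for all such $P$.

\subsection{Lemma \ref{lem:extreme}: Extrema on the attractor}

\begin{lemma}\label{lem:extreme}
If a $C^1$ function attains its maximum or minimum over $\cA$ at $W$, then its derivative along the flow vanishes at $W$.
\end{lemma}
\begin{proof}
The orbit of $W$ lies in $\cA$ for all $t\in\R$, so the function has an extremum along it at $t=0$.
\end{proof}

\subsection{Lemma \ref{lem:lyapunov}: Attractors of dimension below two}

\begin{lemma}\label{lem:lyapunov}
If $X$ is $C^1$ and $\dim_H\cA<2$, then an implicit objective exists and $X(W_k)\to0$ almost surely.
\end{lemma}
\begin{proof}
\textbf{(Step 1) A function that counts crossings.} Let $p\in\cA$ with $X(p)\ne0$. Let $\mathcal D_r$ be the closed disk with center $p$ and radius $r$ in the hyperplane orthogonal to $X(p)$. For small $r_0,\delta>0$, the map $(y,t)\mapsto\varphi_t(y)$ is a diffeomorphism near $\mathcal D_{r_0}\times[-\delta,\delta]$.

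Put $E=\cA\cap\mathcal D_{r_0}$. The map sends $E\times[-\delta,\delta]$ into $\cA$. The product inequality $\dim_H(E\times[-\delta,\delta])\ge\dim_HE+1$ \cite[Chapter 7]{falconer} gives $\dim_HE<1$. Hence $\{\|y-p\|:y\in E\}$ is Lebesgue null, and it misses some $r\in(0,r_0)$.

Let $\mathcal T$ be the tube $\{\varphi_t(y):y\in\mathcal D_r,\ |t|\le\delta\}$. Its side wall, where $\|y-p\|=r$, is compact and disjoint from $\cA$. So it is also disjoint from $\cQ':=\varphi_{t_0}(\cQ)$ for some $t_0\ge0$.

Define $\Theta:\cQ'\to\R/\mathbb Z$ by $\Theta(\varphi_t(y))=(t+\delta)/(2\delta)$ in $\mathcal T$, and $\Theta=0$ elsewhere. It is continuous, because it vanishes on both ends of the tube. Since $\cQ'$ is homeomorphic to a cube, $\Theta$ has a continuous lift $\tilde\Theta:\cQ'\to\R$ with $\tilde\Theta(p)=\frac12$. The set $\cQ'$ is forward invariant. Along its orbits, $\tilde\Theta$ grows at rate $1/(2\delta)$ inside $\mathcal T$, and it is a constant integer outside.

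\textbf{(Step 2) Limit points are equilibria.} If $\tilde\Theta(W)>0$, then $\tilde\Theta(\varphi_t(W))\ge1$ for $t\ge2\delta$. Choose $\epsilon$ so that $\tilde\Theta$ differs by less than $\frac14$ at points of $\cA$ that are within distance $\epsilon$. Every $(\epsilon,2\delta)$-chain in $\cA$ that starts at $p$ then ends where $\tilde\Theta>\frac34$, so it cannot return to $p$. By Lemma \ref{lem:cited}(a), almost surely all limit points of $(W_k)$ are zeros of $X$.

\textbf{(Step 3) The objective.} Extend $-\tilde\Theta$ to a continuous function $\ell$ on $\cQ$. Since $\ell$ is non-increasing along orbits after time $t_0$,
\[
\Phi_p(W):=\sup_{t\ge0}\ell(\varphi_t(W))=\max_{0\le t\le t_0}\ell(\varphi_t(W)).
\]
This function is continuous and non-increasing along orbits, and it equals $-\tilde\Theta$ on $\cQ'$. It therefore decreases strictly from every point of $\cA$ in the interior of $\mathcal T$. Countably many such interiors, around points $p_1,p_2,\dots$, cover $\{W\in\cA:X(W)\neq0\}$.

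Next, $a(W):=\sup_{t\ge0}\dist(\varphi_t(W),\cA)$ is continuous, by uniform attraction. Along each orbit it is non-increasing and tends to zero. Put $\Phi_0(W):=\int_0^\infty e^{-s}a(\varphi_s(W))\,ds$, which is also non-increasing along orbits. If $\Phi_0(\varphi_t(W))=\Phi_0(W)$ for some $t>0$, then $s\mapsto a(\varphi_s(W))$ is $t$-periodic. It is then zero, so $W\in\cA$.

Consequently $\Phi_0+\sum_j2^{-j}\Phi_{p_j}/(1+\max|\Phi_{p_j}|)$ is an implicit objective.
\end{proof}

\subsection{Lemma \ref{lem:ridge}: Ridge representation}

Let $\vartheta$ be uniform on the unit sphere of $\R^{2m+1}$, and let $\bar\vartheta$ consist of its first $m$ coordinates.

\begin{lemma}\label{lem:ridge}
Let $h\in C^\infty(\R^m)$ vanish for $\|u\|\ge r$. There is a smooth function $\phi(\vartheta,\varepsilon)$, vanishing for $|\varepsilon|\ge r+1$, such that $\|\phi\|_\infty\le C_{m,r}\|h\|_{C^{2m+2}}$ and
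\[
h(u)=\E_\vartheta\int|\ip{\bar\vartheta}u+\varepsilon|\,\phi(\vartheta,\varepsilon)\,d\varepsilon\quad\text{for all }u,\qquad
\int\phi\,d\varepsilon=\int\varepsilon\phi\,d\varepsilon=0\quad\text{for all }\vartheta .
\]
\end{lemma}
\begin{proof}
Multiply $h$ by a fixed bump function of $m+1$ further variables, supported in the unit ball and equal to $1$ at the origin. Call the product $\tilde h$. Let $\mathcal R(\vartheta,t)$ be its integral over the hyperplane $\{\ip\vartheta\cdot=t\}$. In the odd dimension $2m+1$, Radon inversion \cite[Section II.2]{natterer} reads
\[
\tilde h(p)=\E_\vartheta\,Y(\vartheta,\ip\vartheta p),\qquad Y:=c_m\,\partial_t^{2m}\mathcal R,
\]
for a constant $c_m$. The function $Y$ is smooth and vanishes for $|t|\ge r+1$. Integration by parts gives $Y(\vartheta,t)=\frac12\int|t-s|\,\partial_s^2Y(\vartheta,s)\,ds$ and $\int\partial_s^2Y\,ds=\int s\,\partial_s^2Y\,ds=0$. Take $\phi(\vartheta,\varepsilon)=\frac12(\partial_s^2Y)(\vartheta,-\varepsilon)$ and $p=(u,0)$. The bound on $\phi$ follows by differentiating under the hyperplane integral.
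\end{proof}

\section{Proof of Theorem \ref{thm:additive}: Exact Implicit Penalty}\label{app:additive}

For $|r|<1$, the function $t\mapsto t+r\,\E|t+\xi_d|$ has all its difference quotients in $[1-|r|,1+|r|]$. It therefore has a unique zero, which is $-e_d(r)$. The function is continuous and non-decreasing in $r$, hence so is $e_d$.

If $|e|>\sup|\xi_d|$, then $\E|\xi_d-e|=|e|$, so $e$ cannot solve $e=r\,\E|\xi_d-e|$. Thus $e_d$ is bounded and extends continuously to $[-1,1]$, and $\Phi$ is $C^1$ on $\cQ$.

In the interior of $\cQ$, the bound on difference quotients gives some $c_d\in(0,2]$ with
\[
X_d=-F(w_d)\big(\partial_df+R(w_d)\E|\partial_df+\xi_d|\big)=-c_dF(w_d)\big(\partial_df+e_d(R(w_d))\big)=-c_dF(w_d)\,\partial_d\Phi .
\]
Hence $\ip{\nabla\Phi}X\le-\|X\|^2/(2\max F)$. By continuity this holds on all of $\cQ$, so $\Phi$ is an implicit objective.

Finally, $\big|\E|\xi_d-e|-\Sigma_d\big|\le|e|$ gives $|e_d(r)-\Sigma_dr|\le|r||e_d(r)|$. This implies $|e_d(r)|\le\Sigma_d|r|/(1-|r|)$, and the stated estimate follows. \qed

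\section{Proof of Theorem \ref{thm:dimension}: Dimension Bound}\label{app:dimension}

\subsection{Main proof}

\textbf{(Step 1) The Jacobian.} Fix $W$. By Assumption \ref{as:atoms}, almost surely $|g_d|$ is differentiable at $W$ with gradient $\sign(g_d)\nabla g_d$, and this expression is continuous at $W$. Dominated convergence shows that $S$ is $C^1$, with $\nabla S_d=\E[\sign(g_d)\nabla g_d]$. So $X$ is $C^1$.

We use the coordinates $y_d=\int_0^{w_d}F^{-1/2}$. This change is a $C^2$ diffeomorphism near $\cQ$, so it preserves Hausdorff dimension. With $g_d^\pm$ the positive and negative parts of $g_d$,
\[
\dot y_d=\frac{q_+}{\sqrt F}(w_d)\,\E[g_d^-]-\frac{q_-}{\sqrt F}(w_d)\,\E[g_d^+].
\]
The function $q_+^2/F=q_+(1-R)$ is decreasing, and $q_-^2/F=q_-(1+R)$ is increasing. Differentiating the two prefactors therefore contributes $-\Lambda$ to the Jacobian, where $\Lambda\succeq0$ is diagonal. Differentiating the expectations gives the rest:
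\begin{equation}\label{eq:jacobian}
J=-\tilde H-\E[\Gamma_\xi\tilde H_\xi]-\Lambda .
\end{equation}
Here
\[
\tilde H_\xi:=\Diag(F(W))^{1/2}\,\nabla^2f(W;\xi)\,\Diag(F(W))^{1/2}\succeq0,\qquad \tilde H:=\E\tilde H_\xi,
\]
and $\Gamma_\xi$ is diagonal with entries $R(w_d)\sign(g_d)$.

\textbf{(Step 2) The trace estimate.} If $\nu\ge D$, part (a) is trivial. Otherwise take $\delta\in(\nu,D]$, $W\in\cA$, and $0\preceq P\preceq I$ with $\tr P=\delta$. Put
\[
T:=\tr(P\tilde H)\ge\delta\mu\min_dF(w_d)>0 .
\]
By Cauchy--Schwarz, $P^2\preceq P$ and $R^2F=G^2/F$,
\begin{align*}
\big|\E\tr(P\Gamma_\xi\tilde H_\xi)\big|^2
&\le\E\|\tilde H_\xi^{1/2}P\|_{\rm F}^2\cdot\E\|\Gamma_\xi\tilde H_\xi^{1/2}\|_{\rm F}^2
\le T\sum_dR(w_d)^2\tilde H_{dd}\\
&\le T\,L\,\big\|G(W)/\sqrt{F(W)}\big\|^2\le T\,\nu\mu\min_dF(w_d)<T^2 .
\end{align*}
Hence $\tr(PJ)<0$, and Lemma \ref{lem:cited}(c) gives $\dim_H\cA\le\delta$. Letting $\delta\downarrow\nu$ proves (a).

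Part (b) now follows from Lemma \ref{lem:lyapunov}. For (c), a connected set of dimension below one is a single point, and Lemma \ref{lem:cited}(a) gives convergence to it. \qed

\subsection{Proof of Proposition \ref{prop:location}: Location of the attractor}

(a) Here $F\equiv1$ and $G(W)=W/\tau$. At a maximizer of $\|W\|^2$ over $\cA$, Lemma \ref{lem:extreme} gives
\[
0=\ip W{X(W)}\le-\ip W{\nabla f(W)}\le-\mu\|W\|^2+\|W\|\,\|\nabla f(0)\| .
\]
So $\|W\|\le\|\nabla f(0)\|/\mu$ on $\cA$.

(b) At a maximizer or minimizer of $w_d$ over $\cA$, Lemma \ref{lem:extreme} gives $w_d^*-w_d=R(w_d)S_d(W)$. Since $S_d>0$, the numbers $w_d^*-w_d$ and $w_d-w^\diamond$ have the same sign or both vanish. The claim holds at both extremes, and hence on all of $\cA$. \qed

\section{Proof of Theorem \ref{thm:universal}: Universality}\label{app:universal}

We construct the data, compute the mean dynamics on a subspace, and then show that the whole attractor lies on a graph in that subspace. Constants in $O(\cdot)$ may depend on everything except $\sigma$, which is chosen last.

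\subsection{Construction of the data}

\textbf{Features.} Split the coordinates into blocks $0,1,\dots,m$, of sizes $n_0=2$ and $n_a=n$ for $a\ge1$. Let $\one_a$ be the indicator vector of block $a$. Let $\zeta_a$ be uniform among the vectors that have entries $\pm1$ summing to zero on block $a$ and vanish elsewhere. The $\zeta_a$ are independent of each other and of all other randomness. Every feature has the form
\[
x=\sum_{a=0}^m\frac{\theta_a\one_a+A_a\zeta_a}{n_a},\qquad A_a\ge0 .
\]
We use three facts, in which expectations are over the $\zeta_a$.
\begin{itemize}
\item[(F1)] If $U$ is \emph{block-constant}, with value $u_a$ on block $a$, then $\ip xU=\sum_a\theta_au_a$.
\item[(F2)] For $d$ in block $a$, $\E|x_d|=\max(A_a,|\theta_a|)/n_a$.
\item[(F3)] $\E[xx^\top]$ acts on the zero-sum vectors of block $a$ as the scalar $A_a^2/(n_a(n_a-1))$. On block-constant vectors, its matrix in the orthonormal basis $\one_a/\sqrt{n_a}$ has entries $\theta_a\theta_{a'}/\sqrt{n_an_{a'}}$.
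\end{itemize}

We will specify a finite positive measure $\pi$ on pairs $(x,\varepsilon)$, with total mass $|\pi|=O(1)$. To obtain a sample, draw $(x,\varepsilon)$ from $\pi/|\pi|$ and output the feature $\sqrt{|\pi|}\,x$ with the label $\sqrt{|\pi|}\,(\ip x{W^*}+\sigma\varepsilon)$. Writing $W=W^*-\sigma U$, we then have
\begin{equation}\label{eq:scaling}
f(W)=\frac{\sigma^2}2\int(\ip xU+\varepsilon)^2\,d\pi,\qquad S_d(W)=\sigma\int|x_d|\,|\ip xU+\varepsilon|\,d\pi .
\end{equation}

\textbf{Auxiliary functions.} Let $\chi$ have a smooth even density supported in $[-1,1]$, and put $\psi(t):=\E|t+\chi|$. This function is $1$-Lipschitz and at least $|t|$. It equals $|t|$ for $|t|\ge1$, and $\psi(0)\le1$.

For $0\le t<T_\sigma:=(w^*-w^\diamond)/\sigma$, define
\begin{gather*}
\bar G(t):=G(w^*-\sigma t)>0,\qquad \gamma(t):=\frac t{R(w^*-\sigma t)}=\frac t\rho+\sigma\ell(t),\\
\ell(t):=t^2\int_0^1\frac{R'}{R^2}(w^*-s\sigma t)\,ds .
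\end{gather*}
The function $\ell$ is increasing, because $\sigma\ell(t)=t\,(1/R(w^*-\sigma t)-1/\rho)$. So $\gamma$ is a bijection from $[0,T_\sigma)$ onto $[0,\infty)$ with $\gamma'\ge1/\rho>1$. Also
\begin{equation}\label{eq:ell}
\ell(t)\ge c_0t^2\quad\text{on }[0,T_\sigma),\qquad c_0:=\min_{[w^\diamond,w^*]}R'>0 .
\end{equation}
As $\sigma\to0$, we have $\bar G\to G(w^*)$ and $\ell(t)\to c_1t^2$, where $c_1:=R'(w^*)/\rho^2$. Both limits hold with all derivatives on bounded sets.

\textbf{Sample types.} By \eqref{eq:condition} we can fix $K>1/\rho$ and $\lambda>0$ with
\[
K^2+n\lambda^2=\kappa(n-1).
\]
Put $N:=1/(\lambda\rho)$, and fix $b$ with $\rho(b+\kappa)\le b-2$. The measure $\pi$ is the sum of the components below. Types 1--3 occur once for each $a\ge1$. Coefficients that are not listed are zero.

\begin{center}
\begin{tabular}{clll}
\toprule
Type & Mass & Coefficients & Noise $\varepsilon$\\
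\midrule
1 & $np_1$ & $\theta_a=1$, $A_a=K$ & $\chi-\beta_1$\\
2 & $np_2$ & $\theta_a=1$ & $\chi+\beta_2$\\
3 & $p_3$ & $A_a=n$ & $\chi$\\
4 & $p_4$ & $A_0=2$ & $\chi$\\
5 & $1$ & $\theta_0=1$, $A_1=\dots=A_m=n\lambda$ & $\chi-b$\\
6 & $1$ & $\theta_0=1$ & $\chi+b$\\
7 & $\sigma M$ & $(\theta_1,\dots,\theta_m)=\bar\vartheta$, $A_0=2N(2+\varsigma_0)$, & density \eqref{eq:density}\\
 & & $A_a=n(2+\varsigma_a)$ for $a\ge1$ & \\
\bottomrule
\end{tabular}
\end{center}

In type 7, $\vartheta$ is as in Lemma \ref{lem:ridge}, and $\varsigma_0,\dots,\varsigma_m$ are uniform signs, independent of each other and of $\vartheta$. Given these variables, $\varepsilon$ has the density
\begin{equation}\label{eq:density}
\varpi(\varepsilon)+\frac1M\sum_{a=0}^m\varsigma_a\phi_a(\vartheta,\varepsilon).
\end{equation}

\textbf{Masses and offsets.} For constants $M,\bar u>0$ that are fixed below, define the remaining numbers by
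\begin{gather}
p_1+p_2=1-\frac{\sigma M}{n(2m+1)},\qquad Kp_1+p_2=\frac1\rho,\label{eq:p12}\\
p_3=\frac{(1-p_1)K^2}n-5\sigma M,\qquad p_4=\frac\kappa2-5\sigma MN^2,\qquad \gamma(z_*)=b+p_4\psi(0),\label{eq:p34}\\
(K-1)p_1\beta_1=\lambda(b-z_*)+p_3\psi(0)-\sigma\ell(\bar u),\qquad p_2\beta_2=p_1\beta_1 .\label{eq:beta}
\end{gather}
As $\sigma\to0$, $p_1$ tends to $(\rho^{-1}-1)/(K-1)\in(0,1)$. Also $z_*\le\rho(b+\kappa)\le b-2$. It follows that $p_1,\dots,p_4,z_*,\beta_1,\beta_2$ all have positive limits, which do not depend on $M$ or $\bar u$. Set $\bar u:=4+\lim_{\sigma\to0}\beta_1$. For small $\sigma$ we then have $\beta_1+1<\bar u-2$.

\textbf{Encoding the vector field.} For $u\in\R^m$, write $v:=u-\bar u\one$. Choose $r_1\in(1,2)$ such that $V$ is smooth near $\{\|v\|\le r_1\}$ and $\ip{V(v)}v<0$ for $1\le\|v\|\le r_1$. Let $\eta(v)\in[0,1]$ be smooth, equal to $1$ on $\mathbb B$, and supported in $\{\|v\|<r_1\}$.

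Put $r:=\sqrt m\,\bar u+2$. Let $\varpi$ be a smooth, even, compactly supported probability density that is positive on $[-r-1,r+1]$. Define the smooth functions
\[
\Psi(u):=\E_\vartheta\int|\ip{\bar\vartheta}u+\varepsilon|\,\varpi(\varepsilon)\,d\varepsilon,\qquad
Z(u):=z_*+\frac{2\sigma M}\lambda\Psi(u),
\]
and
\begin{align}
h_a(u)&:=\eta(v)\Big[\frac{V_a(v)}{\bar G(u_a)}+\ell(u_a)-\ell(\bar u)\Big],\qquad a\ge1,\label{eq:ha}\\
h_0(u)&:=\eta(v)\Big[\lambda\rho\big(\ell(Z(u))-\ell(z_*)\big)+\frac{2\sigma M\rho}{\bar G(Z(u))}\ip{\nabla\Psi(u)}{V(v)}\Big].\label{eq:h0}
\end{align}
Let $\phi_a$ be the function that Lemma \ref{lem:ridge} assigns to $h_a$.

For $a\ge1$, the function $h_a$ does not involve $M$, and it stays bounded in $C^{2m+2}$ as $\sigma\to0$. So we can fix $M$ such that, for all small $\sigma$,
\[
M\min_{[-r-1,r+1]}\varpi\ \ge\ 1+\sum_{a\ge1}\|\phi_a\|_\infty .
\]
With $M$ fixed, $\|h_0\|_{C^{2m+2}}=O(\sigma)$, and so $\|\phi_0\|_\infty\le1$ for small $\sigma$. Thus \eqref{eq:density} is non-negative. By Lemma \ref{lem:ridge} it has integral one and mean zero. This completes the definition of $\pi$.

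\textbf{The loss.} The data are bounded, and the label has a density given the feature. We compute $H:=\int xx^\top d\pi$ from (F3), using $\E(2+\varsigma_a)^2=5$ and $\E[\bar\vartheta\bar\vartheta^\top]=I/(2m+1)$.

On block-constant vectors, $H$ is diagonal. Its entries are $p_1+p_2+\sigma M/(n(2m+1))=1$ for $a\ge1$, and $\frac12+\frac12=1$ for $a=0$. On the zero-sum vectors of a block $a\ge1$ and of block $0$, it acts respectively as
\[
\frac{p_1K^2+n(p_3+\lambda^2+5\sigma M)}{n-1}=\kappa,\qquad 2p_4+10\sigma MN^2=\kappa .
\]
Moreover $\int x\varepsilon\,d\pi=0$. Indeed, types 1 and 2 cancel by \eqref{eq:beta}, types 5 and 6 cancel, and the other types have conditionally centered noise. Hence $\nabla f(W)=H(W-W^*)$, with $\mu=1$ and $L=\kappa$.

\subsection{Dynamics on block-constant weights}

The law of the data is invariant under permutations within blocks, so $X$ is tangent to the block-constant subspace. Let $U$ take the value $u_a$ on block $a\ge1$ and the value $z$ on block $0$, all in $(0,T_\sigma)$. Let $\sigma s_a$ be the common value of $S_d$ on block $a$. Since $\nabla f(W)=-\sigma U$, equation \eqref{eq:field} becomes
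\[
\dot u_a=\bar G(u_a)\,[s_a-\gamma(u_a)],\qquad \dot z=\bar G(z)\,[s_0-\gamma(z)].
\]
From \eqref{eq:scaling}, (F1), (F2), Lemma \ref{lem:ridge} and $\E[(2+\varsigma_a)\varsigma_{a'}]=\one\{a=a'\}$, we get
\begin{align*}
s_a&=Kp_1\psi(u_a-\beta_1)+p_2\psi(u_a+\beta_2)+p_3\psi(0)+\lambda\psi(z-b)+\sigma[2M\Psi(u)+h_a(u)],\\
s_0&=p_4\psi(0)+\bar\psi(z)+\sigma N[2M\Psi(u)+h_0(u)] .
\end{align*}
Here $\bar\psi(z):=\frac12[\psi(z-b)+\psi(z+b)]$ is $1$-Lipschitz. For $0\le z\le b-1$ we have $\bar\psi(z)=b$ and $\psi(z-b)=b-z$.

Define
\[
\Delta(t):=Kp_1[\psi(t-\beta_1)-(t-\beta_1)]+p_2[\psi(t+\beta_2)-(t+\beta_2)] .
\]
This function is non-negative and non-increasing, and it vanishes for $t\ge\bar u-2$. By \eqref{eq:p12} and \eqref{eq:beta}, the first two terms of $s_a$ add up to $u_a/\rho-(K-1)p_1\beta_1+\Delta(u_a)$. The term $u_a/\rho$ cancels the leading term of $\gamma(u_a)$. Using \eqref{eq:p34} and \eqref{eq:beta}, we obtain
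\begin{align}
\frac{\dot u_a}{\bar G(u_a)}&=\Delta(u_a)+\lambda[\psi(z-b)-\psi(z_*-b)]+\sigma[\ell(\bar u)-\ell(u_a)+h_a(u)+2M\Psi(u)],\label{eq:R1}\\
\frac{\dot z}{\bar G(z)}&=(\gamma-\bar\psi)(z_*)-(\gamma-\bar\psi)(z)+\sigma N[h_0(u)+2M\Psi(u)].\label{eq:R2}
\end{align}

We measure the distance to the graph of $Z$ by $\omega:=\lambda(z-Z(u))/\sigma$. Then $\lambda(z-z_*)=\sigma(\omega+2M\Psi(u))$. Where $z\le b-1$, the terms $2M\Psi$ cancel in both equations, using $N=1/(\lambda\rho)$ in the second. The equations become exactly
\begin{align}
\dot u_a&=\bar G(u_a)\Delta(u_a)+\sigma\tilde V_a(u)-\sigma\bar G(u_a)\,\omega,\label{eq:R3}\\
\dot\omega&=\frac{\bar G(z)}\rho\Big[h_0(u)-\omega-\lambda\rho\big(\ell(z)-\ell(z_*)\big)\Big]-2M\ip{\nabla\Psi(u)}{\dot u},\label{eq:R4}
\end{align}
where, by \eqref{eq:ha},
\[
\tilde V_a(u):=\eta(v)V_a(v)+(1-\eta(v))\,\bar G(u_a)\,[\ell(\bar u)-\ell(u_a)] .
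\]

If $v\in\mathbb B$ and $\omega=0$, then \eqref{eq:R3} gives $\dot v=\sigma V(v)$. Equations \eqref{eq:R4} and \eqref{eq:h0} then give $\dot\omega=0$. Therefore the embedding
\begin{equation}\label{eq:iota}
\iota(v):=W^*-\sigma\Big(Z(\bar u\one+v)\,\one_0+\sum_{a\ge1}(\bar u+v_a)\one_a\Big)
\end{equation}
satisfies $X(\iota(v))=\sigma\,\mathrm D\iota(v)V(v)$ on $\mathbb B$.

\subsection{Proof of parts (a) and (b): Global attraction}

We show that $\cA\subset\iota(\mathbb B)$. Each step applies Lemma \ref{lem:extreme}, and all extrema are taken over $\cA$.

\textbf{(Step 1) Points of $\cA$ are block-constant.} Let $i\ne j$ lie in one block. Exchanging the two feature coordinates $x_i$ and $x_j$ preserves the law of the data. It changes the residual by $-(x_i-x_j)(w_i-w_j)$. Averaging $S_i-S_j=\E[(|x_i|-|x_j|)\,|\ip xW-y|]$ over this exchange gives
\[
|S_i-S_j|\le\tfrac12\E[(x_i-x_j)^2]\,|w_i-w_j|=\kappa|w_i-w_j| .
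\]
Also $\partial_if-\partial_jf=\kappa(w_i-w_j)$. So wherever $w_i>w_j$,
\[
\frac d{dt}\int_{w_j}^{w_i}\frac{dw}{F(w)}=-\kappa(w_i-w_j)+R(w_j)(S_j-S_i)-\big(R(w_i)-R(w_j)\big)S_i<0,
\]
because $|R|\le1$, $R$ is strictly increasing and $S_i>0$. The integral therefore cannot have a positive maximum. By symmetry, $w_i=w_j$ on $\cA$.

It follows that $\nabla f(W)=W-W^*$ on $\cA$. Proposition \ref{prop:location}(b) gives $u_a,z\in(0,T_\sigma)$. Thus \eqref{eq:R1} and \eqref{eq:R2} hold on $\cA$.

\textbf{(Step 2) $u=O(1)$ and $z-z_*=O(\sigma)$.} Let $\hat u$ be the maximum of $u_a$ over $\cA$ and over $a\ge1$. On $\cA$ we have $\Psi=O(1+\hat u)$, and all $h_a$ are $O(1)$. At the maximum and the minimum of $z$, the right side of \eqref{eq:R2} vanishes. Since $(\gamma-\bar\psi)'\ge\rho^{-1}-1>0$, this gives
\[
|z-z_*|=O(\sigma(1+\hat u))\quad\text{on }\cA .
\]
Suppose that $\hat u\ge\bar u$. At a point where $u_a=\hat u$, the right side of \eqref{eq:R1} vanishes and $\Delta(u_a)=0$. With \eqref{eq:ell}, this gives $c_0\hat u^2\le\ell(\hat u)=O(1+\hat u)$. So $\hat u=O(1)$ in all cases, and $z-z_*=O(\sigma)$. In particular $z\le b-1$ and $\omega=O(1)$ on $\cA$, and \eqref{eq:R3} and \eqref{eq:R4} hold there.

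\textbf{(Step 3) $\omega=O(\sigma)$.} At the minimum of $u_a$, equation \eqref{eq:R3} gives $\Delta(u_a)=O(\sigma)$. Since $\Delta$ is non-negative and non-increasing, the same bound holds on all of $\cA$. Hence $\dot u=O(\sigma)$ on $\cA$.

At the maximum and the minimum of $\omega$, the right side of \eqref{eq:R4} vanishes. The terms $h_0$, $\ell(z)-\ell(z_*)$ and $\dot u$ are $O(\sigma)$, and $\bar G(z)$ is bounded away from zero. So $\omega=O(\sigma)$ on $\cA$.

\textbf{(Step 4) $\|v\|<1$.} As $\sigma\to0$, uniformly on bounded subsets of $[0,\infty)^m$,
\[
\ip v{\tilde V(u)}\longrightarrow\eta(v)\ip v{V(v)}-(1-\eta(v))\,c_1G(w^*)\sum_av_a^2(\bar u+u_a).
\]
The limit is continuous, and it is negative where $\|v\|\ge1$. By Step 2 and compactness, there is $c_2>0$, independent of small $\sigma$, such that $\ip v{\tilde V(u)}\le-c_2$ at every point of $\cA$ with $\|v\|\ge1$.

Also $v_a\Delta(u_a)\le0$, since $\Delta(u_a)>0$ forces $u_a<\bar u$. If the maximum of $\|v\|^2$ were at least $1$, then at a maximizer \eqref{eq:R3} and Step 3 would give
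\[
0=\ip v{\dot u}\le-c_2\sigma+O(\sigma^2).
\]
This is impossible for small $\sigma$.

\textbf{(Step 5) $\omega=0$.} On the set $\{v\in\mathbb B,\ |\omega|\le1\}$, substitute \eqref{eq:R3} and $z=Z(u)+\sigma\omega/\lambda$ into \eqref{eq:R4}. This expresses $\dot\omega$ as a smooth function $\Xi(u,\omega)$. We showed above that $\Xi(u,0)=0$. Differentiating gives $\partial_\omega\Xi=-G(w^*)/\rho+O(\sigma)<0$. So $\Xi$ vanishes only at $\omega=0$, and both extreme values of $\omega$ over $\cA$ are zero.

Thus $\cA\subset\iota(\mathbb B)$. Since $\cA$ is the union of the complete orbits in $\cQ$, it is the union of those in $\iota(\mathbb B)$, which is $\iota(\cA_V)$. This proves (a).

For (b), the bounds on $\iota$ follow from \eqref{eq:iota}, and the bound on the label noise follows from $\varepsilon=O(1)$. Substituting $W=w^*\one+O(\sigma)$ into \eqref{eq:nu} gives $\nu=\kappa\rho^2D+O(\sigma)$.

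\subsection{Proof of part (c): Unstable equilibria are avoided}

We check the hypotheses of Lemma \ref{lem:cited}(b) at $p=\iota(v_0)$, which is interior to $\cQ$. Each $S_d$ is an average of convolutions of $|\cdot|$ with smooth densities, whose derivatives of each order are uniformly bounded. So $X$ is smooth near $p$. By (a), the spectrum of $\mathrm DX(p)$ contains that of $\sigma\,\mathrm DV(v_0)$.

Let $Y$ be the random update direction at $p$, and suppose that $\ip eY$ is almost surely constant. Let $F_a,G_a>0$ be the values of $F,G$ on block $a$ at $p$. For a sample of type 3 or 4 on that block,
\[
\ip eY=\sigma|\pi|\,\big(F_a\ip e{\zeta_a}\,\chi-G_a\ip e{\one_a}\,|\chi|\big).
\]
Since $\chi$ has an even density, this is constant only if $\ip e{\one_a}=0$ and $\ip e{\zeta_a}=0$ for every value of $\zeta_a$. These vectors, over all $a$, span $\R^D$, so $e=0$.

Hence $\E\ip e{Y-\E Y}^+>0$ for every unit vector $e$. This expectation is continuous in $e$ and in the weight. By compactness it is bounded below by a positive constant near $p$, and Lemma \ref{lem:cited}(b) applies. \qed

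\subsection{Proof of Corollary \ref{cor:threshold}: Sharp thresholds}\label{app:corollary}

For a problem in $\mathcal P(r)$, Proposition \ref{prop:location}(b) and compactness of $\cA$ give $\nu=\max_\cA\|W\|^2/\tau^2<r^2$. Theorem \ref{thm:dimension} then gives the claims for $r\le\sqrt m$ and for $r\le\sqrt2$.

If $r>\sqrt m$, take $\kappa=1$ and $w^*=\rho\tau$, where $\rho^2=r^2/(mn+2)$. For all large even $n$ we have $\rho<1$, and \eqref{eq:condition} holds. Theorem \ref{thm:universal} gives a whitened problem with $\|W^*\|=r\tau$. Moreover $\|W^*\|_\infty/\tau=\rho\to0$ as $n\to\infty$. This proves (a).

For the rest of (b), take $m=2$ and
\[
V(v)=\big(\tfrac14-\|v\|^2\big)v+(-v_2,v_1).
\]
Then $\cA_V$ is the disk of radius $\frac12$. The radius increases strictly along orbits in $0<\|v\|<\frac12$, so no point of that region is joined to itself by $(\epsilon,1)$-chains for all $\epsilon$. The only connected, internally chain transitive sets are therefore the origin and the circle of radius $\frac12$, which is a periodic orbit.

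By Lemma \ref{lem:cited}(a), the set of limit points of $(W_k)$ is almost surely the image under $\iota$ of one of these two sets. The eigenvalues of $\mathrm DV(0)$ are $\frac14\pm i$, so Theorem \ref{thm:universal}(c) excludes the origin. Finally, no function decreases strictly around a periodic orbit, so there is no implicit objective. \qed

\section{Proof of Theorem \ref{thm:batch}: Effect of the Batch Size}\label{app:batch}

Treat a batch as one sample, with Hessian $\hat H=\frac1B\sum_{j=1}^Bx^{(j)}x^{(j)\top}$. Condition on the features. If some $x^{(j)}_d\ne0$, then $g_d$ has no atoms. Otherwise $\nabla g_d=0$. So Assumption \ref{as:atoms} holds and $S_d>0$. The proof of Proposition \ref{prop:location}(b) applies unchanged and gives $|w_d|\le|w_d^*|$ on $\cA$.

Since $F\equiv1$ and $\E\hat H=I$, equation \eqref{eq:jacobian} reads
\[
J=-I-\E[\Gamma_\xi]-E-\Lambda,\qquad E:=\E[\Gamma_\xi(\hat H-I)].
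\]
For a unit vector $e$, the variable $[(\hat H-I)e]_d$ has mean zero and variance at most $C_x/B$. So row $d$ of $E$ has norm at most $(|w_d^*|/\tau)\sqrt{C_x/B}$.

Let $0\preceq P\preceq I$ with $\tr P=\delta$. Then $\|P\|_{\rm F}\le\sqrt\delta$, and on $\cA$,
\[
\tr(PJ)\le-\Big(1-\frac{\|W^*\|_\infty}\tau\Big)\delta+\sqrt\delta\,\frac{\|W^*\|}\tau\sqrt{\frac{C_x}B}.
\]
This is negative for $\delta>\nu_B$, so Lemma \ref{lem:cited}(c) gives $\dim_H\cA\le\nu_B$. The other two conclusions follow as in Appendix \ref{app:dimension}. \qed

\end{document}
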